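# Worst-case lower bounds for every selection rule in the explicit exchange algorithm with a positive tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** The explicit exchange algorithm of Hayashi and Wu solves linear semi-infinite programs over a second-order cone. Each iteration may add any constraint violated by more than a tolerance $\gamma>0$. We show that, in exact arithmetic and in the worst case over problems and initial index sets, no way of making this choice is efficient, even if the solution is known in advance. For $n=6m+6$ and $\gamma<1/(512\sqrt n)$, we construct a normalized problem in $\Re^n$, depending on $\gamma$, on which every run takes more than $(512\sqrt n\,\gamma)^{-m}$ iterations. A second family, with $n=5m$, requires $4(2^m-1)$ iterations throughout a range of tolerances whose endpoints have an arbitrarily large ratio. Both families satisfy the assumptions of Hayashi and Wu's finite termination theorem. We also obtain linear programs on which the simplex method, started at a prescribed basis, makes exponentially many pivots under every rule that ignores reduced costs of size at most $\gamma$. Predicting the output of any such rule is PSPACE-hard.

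## 1 Introduction

A linear semi-infinite program with a second-order cone constraint (LSSIP) has the form

$$
\begin{aligned}
\text{Minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal K^n,\quad f_t(x):=a(t)^\top x-b(t)\ge 0\quad(\forall t\in T),
\end{aligned}\tag{1.1}
$$

where $T$ is compact and $\mathcal K^n:=\{(x_1,\tilde x)\in\Re\times\Re^{n-1}\mid x_1\ge\|\tilde x\|\}$. All norms are Euclidean.

Explicit exchange methods solve finite relaxations and retain only the constraints with positive multipliers. Lai and Wu [14] gave such a method for linear problems, and Hayashi and Wu [10] extended it to (1.1). Versions for convex problems and for other conic constraints followed [11, 16, 17]. A feature of [10] is that the new index need not be a most violated one: any $t$ with $f_t(x^k)<-\gamma$ will do. Finite termination is proved there under nondegeneracy assumptions. With $\gamma=10^{-6}$, about seven iterations sufficed on average for random test problems with $100\le n\le500$.

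Without the cone, and for finite $T$, the algorithm is the dual simplex method. Lower bounds for particular pivot rules go back to Klee and Minty [13], and recent ones cover classes of rules or paths [5, 6, 7]. Some rules, including Dantzig's, are PSPACE-hard to predict [1, 9]. An exponential bound for all rules is known for the active-set method when it maximizes a nonlinear convex function [4].

For linear programs with $\gamma=0$, however, an exponential bound for all rules is impossible. Given a generic linear program in $d$ variables, keep only the at most $2d$ constraints of the initial and optimal bases. The monotone form of the Kalai–Kleitman bound ([12], [18, Theorem 3.10]) then gives a run of $d^{O(\log d)}$ pivots, however many constraints there were. One might therefore expect a well-chosen rule to give the algorithm of [10] a good iteration bound.

Our purpose is to show that the tolerance rules this out. The following results hold for every selection rule, including rules that use randomness, memory or unlimited computation.

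* For $n=5m$, there is a normalized LSSIP that requires $4(2^m-1)$ iterations for all $\gamma$ in a wide range (Theorem 3.1).
* For $n=6m+6$ and each $\gamma<1/(512\sqrt n)$, there is a normalized LSSIP that requires more than $(512\sqrt n\,\gamma)^{-m}$ iterations (Theorem 3.2). For $n=96$ and $\gamma=10^{-6}$, this exceeds $10^{34}$.
* With a positive tolerance, the simplex method can require $4(2^m-1)$ pivots on a problem with $O(m)$ constraints for which $m$ pivots suffice at $\gamma=0$. Its output is PSPACE-hard to predict (Theorems 4.1 and 4.2).

To our knowledge, no lower bounds of this kind were known for either method. There is no conflict with the polynomial bound of [3], which uses tolerances to perturb the data and then follows an exact shadow-vertex path.

We start from a counter in the tradition of [2, 13] and replace each of its steps by four steps in which the algorithm has no real choice. The closest earlier device is the appeal reduction gadget of Fearnley and Savani [9], which controls the order of Dantzig's pivots. Theorem 3.2 also uses the cone itself, through the spectral vectors on which the analysis in [10] is based.

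These results have limitations. The initial index set is part of the example, and subproblems are solved exactly. The functions $a$ and $b$ are continuous, but we do not bound their modulus of continuity. The nondegeneracy constants depend on the example, and the example in Theorem 3.2 is tailored to $\gamma$.

Section 2 recalls the algorithm and reduces our task to a finite construction. Section 3 proves the lower bounds for LSSIP, Section 4 treats the simplex method, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 The explicit exchange algorithm

For a finite set $E\subset T$, let $\mathrm{LSOCP}(E)$ be (1.1) with $T$ replaced by $E$. Its dual maximizes $\sum_{t\in E}b(t)\nu(t)$ subject to $\nu\ge0$ and $z:=c-\sum_{t\in E}\nu(t)a(t)\in\mathcal K^n$.

**Algorithm 2.1** ([10, Algorithm 3.1])

> **Step 0** Given $\gamma>0$ and a finite set $E^0\subset T$, let $x^0$ solve $\mathrm{LSOCP}(E^0)$, and put $k:=0$.
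>
> **Step 1** Select $t\in T$ with $f_t(x^k)<-\gamma$. Stop if there is none.
>
> **Step 2** Compute solutions $x^{k+1}$ and $(\nu_{k+1},z^{k+1})$ of $\mathrm{LSOCP}(E^k\cup\{t\})$ and its dual.
>
> **Step 3** Let $E^{k+1}$ be the support of $\nu_{k+1}$, increase $k$ by one, and go to Step 1.

A *run* is an execution with arbitrary choices in Step 1. Each pass through Step 2 counts as one iteration.

To exclude examples that rely on the scale of the data, we call an LSSIP *normalized* if:

* $T=[0,1]$, $a$ and $b$ are continuous, $\|c\|=\|a(t)\|=1$ and $|b(t)|\le1$;
* every feasible point has $x_1\le1$;
* some $\bar x\in\operatorname{int}\mathcal K^n$ has $f_t(\bar x)\ge1/4$ for all $t$.

We call a run *regular* if it satisfies the two conditions below, which imply Assumptions A and B of [10].

**(A)** Each subproblem solved and its dual have unique solutions and equal values.

**(B)** There are $0<\delta\le M$ such that the following hold for all $k$. The points $x^k$ and $z^k$ lie on $\operatorname{bd}\mathcal K^n$ and have norms in $[\delta,M]$, and $\|x^k\|\le1$. Moreover, $\nu_k\ge\delta$ on $E^k$, and $|a(t)^\top x^k|\ge\delta\|x^k\|$ for some $t\in E^k$.

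### 2.2 Chains of bases

Fix a cost vector $q\in\Re^d$. A set $B$ of $d$ affine functions on $\Re^d$ is a *basis* if their gradients are linearly independent and $q=\sum_{f\in B}\nu_f\nabla f$ with all multipliers $\nu_f>0$. Its *vertex* is the common zero $w^\circ$ of these functions. Since

$$q^\top(w-w^\circ)=\sum_{f\in B}\nu_ff(w),\tag{2.1}$$

the vertex is the unique minimizer of $q^\top w$ subject to $f(w)\ge0$ for $f\in B$.

A *chain* of length $N$ is a sequence of bases $B_0,\dots,B_N$ with vertices $w^0,\dots,w^N$, where $B_{k+1}$ is obtained from $B_k$ by exchanging one function and the entering function is negative at $w^k$. Applying (2.1) to $B_{k+1}$ shows that $q^\top w^k<q^\top w^{k+1}$. Applying it to $B_k$ then shows that the leaving function is positive at $w^{k+1}$.

For $0\ne x\in\operatorname{bd}\mathcal K^{1+d}$, put $e(x):=(1,-\tilde x/\|\tilde x\|)$, which is twice the first spectral vector of $x$. By the Cauchy–Schwarz inequality, $e(x)^\top x'\ge0$ for $x'\in\mathcal K^{1+d}$, with equality exactly on the ray through $x$. Likewise, $z\in\mathcal K^{1+d}$ is orthogonal to $x$ exactly when $z\in\Re_+e(x)$.

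A set $B$ of $d$ affine functions on $\Re^{1+d}$ is a *conic basis* with vertex $x$ if $B\cup\{e(x)^\top(\cdot)\}$ is a basis with vertex $x$. A *conic chain* is defined like a chain, with the explicit requirement that each leaving function be positive at the new vertex. Multiplying functions by positive numbers preserves all these notions.

Let $F$ be a finite set of functions containing all the bases. A chain or conic chain is *$\gamma$-forced in $F$* if the entering function is the one and only member of $F$ with value below $-\gamma$ at each vertex before the last, and no member has value below $-\gamma$ at the last vertex. Unless stated otherwise, $F$ is the union of the bases.

Part (a) below is the familiar stability of a linear program under a small nonlinear perturbation [15]. A related transfer of simplex pivots to a minimum-norm problem appears in [8].

**Proposition 2.1**

(a) *A chain for $q$ with nonzero vertices $w^k$ is, for small $\sigma>0$, a conic chain for $c=(\sigma,q)$ with vertices $x^k=(\|w^k\|,w^k)$.*

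(b) *A conic basis remains a conic basis under small perturbations of its functions, and its vertex depends smoothly on their coefficients.*

(c) *Let $B$ be a conic basis with vertex $x$. Consider the second-order cone program with the constraints in $B$ and possibly one further constraint that is positive at $x$. It has the unique solution $x$ and no duality gap. Its dual solution is unique and has support $B$, and $z$ is a positive multiple of $e(x)$.*

**Proof.** (a) The functions do not involve $x_1$, so their gradients and $e(x^k)$ are independent. Also, $c-\sigma e(x^k)=(0,\,q+\sigma w^k/\|w^k\|)$ is a positive combination of the gradients for small $\sigma$.

(b) The Jacobian of the system $f(x)=0$ $(f\in B)$, $x_1-\|\tilde x\|=0$ has rows $\nabla f$ and $e(x)$. The implicit function theorem gives a locally unique smooth solution, and the multipliers stay positive by continuity.

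(c) The point $x$ is feasible. It is the unique solution by (2.1), because $e(x)^\top(\cdot)\ge0$ on the cone. The multipliers of $B\cup\{e(x)^\top(\cdot)\}$ give a complementary dual feasible point, so there is no gap. Every dual solution is complementary to $x$. Hence it vanishes on the further constraint and has $z\in\Re_+e(x)$, and linear independence makes it unique. ∎

**Proposition 2.2** *Consider a conic chain of length $N\ge1$ in $\Re^{1+d}$ whose vertices have norm at most $R$ and whose functions have gradients of norm at most $A$. Suppose that it is $\gamma'$-forced for all $\gamma'$ in a compact interval $I\subset(0,\infty)$. Then there are a normalized LSSIP in $\Re^{d+2}$ and a set $E^0$ such that, whenever $8AR\gamma\in I$, every run is regular and has exactly $N$ iterations.*

**Proof.** Replace each function $f(x)$ by $f(Rx)/(8AR)$, and list the resulting functions as $\phi_1,\dots,\phi_J$. The chain is now $\gamma$-forced, $\|x^k\|\le1$ and $\|\nabla\phi_h\|\le1/8$. Each $\phi_h$ vanishes at some vertex, so $|\phi_h(0)|\le1/8$ and $|\phi_h(x^k)|\le1/4$. Put $\phi_{J+1}(x):=1-x_1$, and let $\gamma_0$ be the least $\gamma$ allowed.

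Append a coordinate $\xi$ to the cone, and take $T=[0,J+1]$, to be rescaled to $[0,1]$. For $t\in[h-1,h]$ define

$$f_t(x,\xi):=\lambda(t)\phi_h(x)+\mu(t)\xi,\qquad \lambda(t):=\sin^2\pi t,\quad \mu(t):=\sqrt{1-\lambda(t)^2\|\nabla\phi_h\|^2}.$$

At integer $t$ we have $f_t=\xi$, so the data are continuous. Clearly $\|a(t)\|=1$ and $|b(t)|\le1$, and $t=J+\frac12$ gives the constraint $x_1\le1$. At $\bar x=(\frac34,0,\dots,0,\frac12)$ we have $f_t\ge-\frac7{32}+\frac12\sqrt{63/64}>\frac14$ if $h\le J$, and $f_t=\frac14\lambda+\frac12\sqrt{1-\lambda^2}\ge\frac14$ if $h=J+1$.

Let $\nu^k_f$ be the multipliers of $B_k$. Use the cost $(c,\Lambda)$, where $\Lambda:=1+\max_k\sum_{f\in B_k}\nu_f^k/\gamma_0$. Scaling this vector to unit length only rescales the dual solutions.

Say that $E\subset T$ *represents* $B_k$ if it consists of $0$ and, for each $f\in B_k$, one point $t_f$ in the subinterval of $f$ with $\lambda(t_f)\ge\gamma_0$. Then $\{f_t\mid t\in E\}$ is a conic basis with vertex $(x^k,0)$. Indeed, the multiplier of $t_f$ is $\nu_f^k/\lambda(t_f)\ge\nu^k_f$, and that of $0$ is

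$$\Lambda-\sum_{f\in B_k}\mu(t_f)\nu_f^k/\lambda(t_f)\ge1 .$$

Let $E^0$ represent $B_0$ by midpoints, and suppose that $E^k$ represents $B_k$. We have $f_t(x^k,0)=\lambda(t)\phi_h(x^k)$. If $k=N$, the algorithm therefore stops. If $k<N$, the midpoint of the subinterval of the entering function is admissible in Step 1. Moreover, every admissible $t$ lies in that subinterval and has $\lambda(t)\ge\gamma_0$. By Proposition 2.1(c), $E^{k+1}$ represents $B_{k+1}$ and (A) holds.

For (B), the points $x^k$ and $z^k$ are nonzero boundary points that do not depend on the run, and the multipliers were bounded below above. Finally, $x^k\neq0$ is orthogonal to $e(x^k)$, so linear independence gives some $f\in B_k$ with $\nabla f^\top x^k\ne0$. Then $|a(t_f)^\top(x^k,0)|\ge\gamma_0|\nabla f^\top x^k|>0$. Thus (B) holds, with the same constants for all runs. ∎

## 3 Lower bounds for every selection rule

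We first construct a long chain and then make it forced.

Let $D_1,\dots,D_p\subset[0,1]$ be finite sets containing $0$ and $1$. For $v\in D_i$, let $v^+$ be the next larger element of $D_i$, with $1^+:=0$. The *counter* starts at $u^0=0\in\Re^p$. Step $k$ takes the least $i$ with $v:=u_i^k<1$, raises this digit to $v^+$, and resets digits $1,\dots,i-1$ to $0$. The counter reaches $(1,\dots,1)$ after $N=\prod_i|D_i|-1$ steps.

Initially, digit $i$ carries the function $u_i$. At step $k$, the function of the raised digit $i$ is replaced by

$$
y_k(u):=\begin{cases}u_i-v^+&\text{if } v^+<1\text{ or }i=p,\\[2pt]
|\Delta|(u_i-1)+\operatorname{sgn}(\Delta)\,(u_{i+1}-u^k_{i+1})&\text{otherwise,}\end{cases}\tag{3.1}
$$

where $\Delta:=(u^k_{i+1})^+-u^k_{i+1}$. We call the two kinds of functions *flat* and *sloped*. Let $\rho$ be the largest value of $1/|v^+-v|$ over all the sets $D_i$, and put $q_i:=(2\rho)^i$.

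**Lemma 3.1** *Any choice of one such function for each digit is a basis for $q$. The sets of functions carried by the counter form a chain with vertices $u^0,\dots,u^N$.*

**Proof.** Scale the function of digit $i$ so that $u_i$ has coefficient $1$. The coefficient $\theta_i$ of $u_{i+1}$ then satisfies $|\theta_i|\le\rho$. The system is triangular, with multipliers $\nu_1=q_1$ and $\nu_{i+1}=q_{i+1}-\theta_i\nu_i$. By induction, $0<\nu_i<2q_i$.

The value $y_k(u^k)$ is $-(v^+-v)$ or $-|\Delta|(1-v)$, hence negative, and $y_k(u^{k+1})=0$. The functions of digits above $i$ involve only coordinates that step $k$ leaves unchanged. The function of a digit $j<i$ is the sloped one installed when $u_j$ last became $1$, and $u_{j+1}$ has not changed since then. Step $k$ moves $(u_j,u_{j+1})$ from $(1,u^k_{j+1})$ to $(0,(u^k_{j+1})^+)$, and this function vanishes at both points. By induction, the new vertex is $u^{k+1}$. ∎

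Next, consider any chain $B_0,\dots,B_N$ for a cost $q$, with vertices $u^k$ and entering functions $y_k$. Suppose that we have finitely many *gates* $G$, each with a linear function $\ell_G(u)$, and finitely many *selectors* $s$, each with an affine function $\tau_s(u)$. Suppose that each step $k$ is assigned a gate $G_k$ and a selector $s_k$ as follows.

**Assumption G**

1. $y_k=\ell_{G_k}-\beta_k$ for a constant $\beta_k$, and no member of $B_k$ last entered at a step $j$ with $G_j=G_k$.
2. For $k<N$, we have $\tau_{s_k}(u^k)=0$, $\tau_{s_k}(u^{k+1})\ge1$, and $\tau_s(u^k)\ge1$ for $s\ne s_k$. Also, $\tau_s(u^N)\ge0$ for all $s$.
3. $|\ell_G(u^k)|\le2$ for all $G$ and $k$.

Fix $0<\varepsilon\le1/8$. Introduce a variable $g_G$ for each gate and a variable $r_s$ for each selector, and write $w=(u,g,r)$. Define

$$P_{G,s}:=g_G+r_s-\sum_{s'\ne s}r_{s'}+4\tau_s(u),\qquad Q_G:=\varepsilon\ell_G(u)-g_G,$$

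$$\alpha_k:=1+\varepsilon\ell_{G_k}(u^k)\in[\tfrac34,\tfrac54],\qquad \kappa_k:=-\varepsilon y_k(u^k)\in(0,\tfrac12],$$

$$S_k:=P_{G_k,s_k}-\alpha_k,\qquad W_k:=Q_{G_k}-\varepsilon\beta_k=\varepsilon y_k(u)-g_{G_k}.$$

The bound on $\kappa_k$ uses $\beta_k=\ell_{G_k}(u^{k+1})$. The idea is that $W_k$, which stands for $y_k$, is at most slightly violated until $S_k$ raises its gate variable.

The *counterpart* of $y\in B_k$ is $W_j$ if $y$ last entered at step $j$, and $\varepsilon y$ if $y$ has been present from the start. Let $C_{k,0}$ consist of the counterparts of $B_k$ and all the coordinate functions $g_G$ and $r_s$. The exchanges in Table 1 lead from $C_{k,0}$ through sets $C_{k,1},C_{k,2},C_{k,3}$ to $C_{k+1,0}$.

Table 1: The four exchanges replacing step $k$. Coordinates not shown are zero.

| vertex | $u$ | $g_{G_k}$ | $r_{s_k}$ | enters next | leaves next |
|---|---|---|---|---|---|
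| $w^{k,0}$ | $u^k$ | $0$ | $0$ | $S_k$ | $g_{G_k}$ |
| $w^{k,1}$ | $u^k$ | $\alpha_k$ | $0$ | $W_k$ | $r_{s_k}$ |
| $w^{k,2}$ | $u^k$ | $-\kappa_k$ | $\alpha_k+\kappa_k$ | $g_{G_k}$ | counterpart of the function leaving $B_k$ |
| $w^{k,3}$ | $u^{k+1}$ | $0$ | $\alpha_k-4\tau_{s_k}(u^{k+1})$ | $r_{s_k}$ | $S_k$ |

**Lemma 3.2** *Under Assumption G and for small $\omega>0$, these sets form a chain of length $4N$ for the cost $q^\top u+\omega\sum_Gg_G+2\omega\sum_sr_s$. Its vertices are those of Table 1, followed by $w^{N,0}=(u^N,0,0)$. Moreover:*

(a) *When they enter, $S_k$, $W_k$ and $r_{s_k}$ have value at most $-3/4$, and $g_{G_k}$ has value $-\kappa_k$.*

(b) *$Q_G=-1$ at the vertices $w^{k,1}$ with $G_k=G$. At all other vertices, $Q_G\ge\varepsilon\ell_G(u)\ge-1/4$.*

(c) *If $s\ne s_k$, then $P_{G,s}\ge7/4$ at $w^{k,0},\dots,w^{k,3}$. If $s=s_k$, then $P_{G,s}$ equals $0$ at $w^{k,0}$, equals $g_G\in\{0,\alpha_k\}$ at $w^{k,1}$, and is at least $\alpha_k$ at $w^{k,2}$ and $w^{k,3}$. At $w^{N,0}$, it equals $4\tau_s(u^N)$.*

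**Proof.** By Assumption G(1), the counterparts of $B_k$ involve distinct gates, none of which is $G_k$. Setting the functions of $C_{k,0}$, $C_{k,1}$ or $C_{k,2}$ to zero therefore gives $u=u^k$. For $C_{k,3}$ it gives $g=0$ and $u=u^{k+1}$. The remaining equations determine $g_{G_k}$ and $r_{s_k}$ as in Table 1. Each of these square systems has a unique solution, so its gradients are independent.

Now expand the cost in these gradients, giving absent functions the multiplier $0$. Let $\theta$ be the multiplier of $S_k$, and let $\nu_G$ be that of the function $W_j$ containing $g_G$. Comparing coefficients of $g$ and $r$ gives the multipliers

$$
g_{G_k}:\ \omega+\nu_{G_k}-\theta,\qquad \text{other }g_G:\ \omega+\nu_G,\qquad r_{s_k}:\ 2\omega-\theta,\qquad\text{other }r_s:\ 2\omega+\theta.\tag{3.2}
$$

Comparing coefficients of $u$ gives

$$\sum_y\varepsilon\nu_y\nabla y=q-4\theta\nabla\tau_{s_k},\tag{3.3}$$

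where $\nu_y$ is the multiplier of the counterpart of $y\in B_k\cup B_{k+1}$.

The absent functions force $\theta=0,\ \omega,\ 2\omega,\ 2\omega$ in $C_{k,0},\dots,C_{k,3}$, respectively, and $\nu_{G_k}=\omega$ in $C_{k,2}$. By (3.3), as $\omega\to0$ the remaining multipliers $\nu_y$ tend to $1/\varepsilon$ times those of $B_k$, or of $B_{k+1}$ in the case of $C_{k,3}$. So they exceed $\omega$ when $\omega$ is small. Then (3.2) shows that every function present has a positive multiplier.

The four entering values are $-\alpha_k$, $-\alpha_k-\kappa_k$, $-\kappa_k$ and $\alpha_k-4\tau_{s_k}(u^{k+1})\le-11/4$. This proves that we have a chain, and it proves (a).

Statement (b) holds because $g_G\le0$ except at the vertices $w^{k,1}$ with $G_k=G$. For (c) with $s\ne s_k$, the four values are at least $4$, $4$, $4-\alpha_k-2\kappa_k$ and $4-\alpha_k$, each of which is at least $7/4$. The other cases follow by substitution. ∎

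We apply this first to chains driven by logical conditions. A *rule* is a pair $(\tau_s,\bar y_s)$ of affine functions, where $\tau_s$ counts the violated literals of a conjunction on $\{0,1\}^p$. The rule *applies* at $u$ if $\tau_s(u)=0$. A chain with vertices in $\{0,1\}^p$ is *Boolean* for a finite list of rules if:

* all $\bar y_s$ and all members of $B_0$ have absolute value at most $1$ on $\{0,1\}^p$;
* for $k<N$, exactly one rule $s_k$ applies at $u^k$, and $y_k=\bar y_{s_k}$ has value $-1$ there;
* no rule applies at $u^N$.

Give each rule its own gate, write $\bar y_s=\ell_s-\bar\beta_s$, and put $\bar\alpha_s:=1+\varepsilon(\bar\beta_s-1)\le1$. Let $F$ consist of the functions

$$\varepsilon^2y\quad(y\in B_0),\qquad g_s,\quad r_s,\quad P_{s,s}-\bar\alpha_s,\quad\varepsilon(\varepsilon\bar y_s-g_s)\quad(\text{all rules }s).\tag{3.4}$$

**Lemma 3.3** *A Boolean chain satisfies Assumption G. After all counterparts are multiplied by $\varepsilon$, the chain of Lemma 3.2 is $\gamma$-forced in $F$ for every $\gamma\in[\varepsilon^2,\varepsilon/2]$.*

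**Proof.** A rule cannot apply at a vertex where its function vanishes. This gives G(1) and $\tau_{s_k}(u^{k+1})\ge1$. The remaining conditions are immediate. Since $\alpha_k=\bar\alpha_{s_k}$, the set $F$ contains all the bases.

By Lemma 3.2(a), each entering function has value at most $-3\varepsilon/4$. Consider a member of $F$ at a vertex where it is not the entering function. The functions $g_s$ and $r_s$ are nonnegative there by Table 1, and so is $P_{s,s}-\bar\alpha_s$ by Lemma 3.2(c). The other functions in (3.4) are at least $-\varepsilon^2$, by Lemma 3.2(b) and the bounds $|y|,|\bar y_s|\le1$. ∎

**Theorem 3.1** *Let $m\ge1$, $n=5m$ and $0<\varepsilon\le1/8$. There are a normalized LSSIP in $\Re^n$ and a set $E^0$ such that, for every $\gamma$ with*

$$\varepsilon^2\le280\,m^{3/2}\gamma\le\varepsilon/2,$$

*every run of Algorithm 2.1 from $E^0$ is regular and has exactly $4(2^m-1)$ iterations.*

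**Proof.** Take the counter with $p=m$ and $D_i=\{0,1\}$. Its entering functions are

$$u_i+u_{i+1}-1\ \text{ and }\ u_i-u_{i+1}\quad(i<m),\qquad u_m-1.$$

The first two enter when $(u_1,\dots,u_{i+1})$ equals $(1,\dots,1,0,0)$ and $(1,\dots,1,0,1)$, respectively. The last enters when $u=(1,\dots,1,0)$. So the chain is Boolean with $2m-1$ rules, all of which are used.

Lemma 3.3 gives a chain of length $4(2^m-1)$ in dimension $d=5m-2$ that is forced throughout $[\varepsilon^2,\varepsilon/2]$. Its gradients have squared norm at most $18m$. Its vertices have squared norm at most $m+(5/4)^2+16m^2\le19m^2$. Shift the origin slightly so that no vertex is zero, and apply Proposition 2.1(a). The theorem follows from Proposition 2.2 with $A=5\sqrt m$ and $R=7m$. ∎

To obtain a bound that grows with $1/\gamma$ in a fixed dimension, many different constraints must share one gate. This creates ties, which we break with the cone.

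**Theorem 3.2** *Let $m\ge1$, $n=6m+6$ and $0<\gamma<1/(512\sqrt n)$. There are a normalized LSSIP in $\Re^n$ and a set $E^0$, both depending on $\gamma$, such that every run of Algorithm 2.1 from $E^0$ is regular and has more than*

$$(512\sqrt n\,\gamma)^{-m}$$

*iterations.*

**Proof.** Put $\gamma':=16\sqrt n\,\gamma$ and $L:=\lceil1/(32\gamma')\rceil-1$. Then $L\ge1$ and $L<1/(32\gamma')<L+2$. Part 1 builds a long conic chain, Part 2 removes its ties, and Part 3 makes it $\gamma'$-forced.

**(Part 1)** Take the counter with $p=m+1$, $D_1=\{0,1\}$ and

$$D_i=\Big\{0,\frac1{2L},\frac2{2L},\dots,\frac12,\ 1\Big\}\qquad(2\le i\le m+1).$$

Its length is $N=2(L+2)^m-1$, and $y_k(u^k)\le-1/(4L)$ for every $k$.

In (3.1), $\Delta$ is $1/(2L)$, $1/2$ or $-1$. Two successive functions entering for one digit have the same linear part only if both are flat, or if the digit is the first and $\Delta=1/(2L)$. For each digit, give each of these repeatable linear parts two gates, used alternately, and give every other linear part one gate. Then G(1) and G(3) hold.

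Four gates suffice for digit $1$, five for each of the digits $2,\dots,m$, and two for digit $m+1$. We take exactly these $5m+1$ gates, allowing unused ones. Since $u_1$ changes at every step, the two selectors $u_1$ and $1-u_1$ satisfy G(2).

Lemma 3.2 with $\varepsilon=1/8$ gives a chain in dimension $d=(m+1)+(5m+1)+2=n-2$, with

$$\kappa_k\ge\frac1{32L}>\gamma',\qquad\|w^{k,i}\|^2\le m+1+(13/4)^2<m+12 .$$

Its vertices are distinct, because the cost increases along it. Move the origin slightly so that it lies on no line through two vertices, keeping the names of all the functions. Proposition 2.1(a) gives a conic chain whose vertices $x^{k,i}$ lie on distinct rays and have norm less than $2\sqrt n$. Hence

$$e_{k,i}(x):=e(x^{k,i})^\top x$$

vanishes at $x^{k,i}$ and is positive at every other vertex.

**(Part 2)** We perturb $W_k$ and $S_k$, separately for each step $k$, using a small parameter $\eta>0$. First put

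$$W_k':=W_k+\eta^2e_{k,1}.$$

The basis $C_{k,0}$ contains no function $S_j$. By Proposition 2.1(b), its perturbed vertex is $\hat x^{k,0}=x^{k,0}+O(\eta^2)$.

Next, consider the equations $f=0$ for the perturbed functions of $C_{k,1}\setminus\{S_k\}$, together with

$$Q_{G_k}=-1,\qquad x_1=\|\tilde x\|.\tag{3.5}$$

For $\eta=0$, this system is solved by $x^{k,1}$. Its Jacobian is nonsingular there, because the equations $f=0$ determine $u$, $r$ and the other gate variables, and (3.5) then determines $g_{G_k}$ and $x_1$. So it has a solution $\hat x^{k,1}=x^{k,1}+O(\eta^2)$. Put

$$S_k':=S_k+\eta e_{k,0}-(S_k+\eta e_{k,0})(\hat x^{k,1}).$$

This is an $O(\eta)$ perturbation of $S_k$. By Proposition 2.1(b), the perturbed functions form a conic chain for small $\eta$. By local uniqueness, $\hat x^{k,1}$ is the vertex of the perturbed $C_{k,1}$. We write $\hat x$ for the perturbed vertex corresponding to $x$.

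We claim that, among all the perturbed vertices, $\hat x^{k,0}$ is the unique minimizer of $S'_k$ and $\hat x^{k,1}$ is the unique minimizer of $W'_k$. By Lemma 3.2(b) and (c), these vertices are minimizers when $\eta=0$. Strict inequalities persist for small $\eta$, so only ties need attention.

A vertex $x\neq x^{k,0}$ that ties for $S_k$ has the form $x^{j,0}$ or $x^{j,1}$. It has therefore moved by only $O(\eta^2)$, and

$$S'_k(\hat x)-S'_k(\hat x^{k,0})=\eta\,e_{k,0}(x)+O(\eta^2)>0 .$$

A vertex that ties with $x^{k,1}$ for $W_k$ has the form $x^{j,1}$ with $j\ne k$ and $G_j=G_k$. By (3.5), $Q_{G_k}$ is exactly $-1$ at both perturbed vertices. Hence

$$W'_k(\hat x^{j,1})-W'_k(\hat x^{k,1})=\eta^2e_{k,1}(x^{j,1})+O(\eta^4)>0 .$$

There are finitely many comparisons, so the claim holds for all small $\eta$.

**(Part 3)** Let $f$ be one of the functions $S'_k$ and $W'_k$, and let $-v$ be its value at the vertex where it enters. For small $\eta$, we have $v>1/2$ and $\|\nabla f\|\le5$. By the claim, there is $v'\in(1/2,v)$ such that $f\ge-v'$ at all other vertices. Multiply $f$ by $\gamma'/v'<1/16$. The result has a gradient of norm less than $1$, and it is below $-\gamma'$ exactly at the vertex where it enters.

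Multiply the counterparts of $B_0$ by a positive factor less than $1$, so small that they are never below $-\gamma'$ at a vertex.

The functions $g_G$ and $r_s$ are left unchanged. At a vertex whose basis contains them, they vanish. At any other vertex they are close to the nonzero values of Table 1. They are thus positive, except where they enter, and there they are below $-\gamma'$.

The conic chain is now $\gamma'$-forced. Apply Proposition 2.2 with $A=1$, $R=2\sqrt n$ and $I=\{\gamma'\}$. Every run is regular and has $4N>(L+2)^m>(32\gamma')^{-m}$ iterations. ∎

**Remark** On a regular run, Lemma 3.2 of [10] and Part 2 of the proof of Theorem 3.1 there show that each iteration raises the objective by at least $\gamma\delta/(1+M^2/\delta^2)$. For a normalized problem, this bounds the number of iterations by $2(1+M^2/\delta^2)/(\gamma\delta)$. Theorem 3.2 limits what is possible without the constants $\delta$ and $M$. No selection rule has a bound polynomial in $n$ and $1/\gamma$. For $n=6m+6$, no rule has a bound $C(n)\gamma^{-\theta}$ with $\theta<m$.

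## 4 Consequences for the simplex method

Consider the linear program of minimizing $q^\top w$ subject to $f(w)\ge0$ for $f\in F$. Our bases are the nondegenerate feasible bases of its dual, and the reduced cost of the column $f$ is $-f(w)$. By the *simplex method with tolerance $\gamma$* we mean the method that pivots, in exact arithmetic, on any column whose reduced cost exceeds $\gamma$, and stops when there is none. Equivalently, it is the dual simplex method with feasibility tolerance $\gamma$. Started at the first basis of a $\gamma$-forced chain, it follows that chain.

The Boolean chains below admit an explicit $\omega$. Their costs are integral, and their basis matrices are unit triangular with at most one further entry $\pm1$ in each row. The inverses therefore have entries $0,\pm1$, and the multipliers are positive integers. The terms proportional to $\omega$ in (3.3) total at most $9\omega$ in each coordinate, so they change each $\varepsilon\nu_y$ by at most $9p\omega$. Hence $\omega=1/(10p)$ is small enough for Lemma 3.2.

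**Theorem 4.1** *Let $m\ge1$, and let $0<\gamma_-\le\gamma_+$ be rational. There is a linear program with $5m-2$ variables and $9m-4$ constraints, of size polynomial in $m$ and the sizes of $\gamma_\pm$, with a starting basis for which the following hold.*

(a) *For every $\gamma\in[\gamma_-,\gamma_+]$ and every pivot rule, the simplex method with tolerance $\gamma$ makes exactly $4(2^m-1)$ pivots. All are nondegenerate, and the last reaches the optimum.*

(b) *With $\gamma=0$, the optimum can be reached in $m$ pivots.*

**Proof.** Use the functions (3.4) for the binary counter, with $\varepsilon=\gamma_-/(8\gamma_+)$, and multiply them all by $\gamma_-/\varepsilon^2$. By Lemma 3.3, the chain is forced throughout $[\gamma_-,4\gamma_+]$. At its last vertex, $u=(1,\dots,1)$, $g=0$ and $r=0$. There all $\bar y_s\ge0$ and all $\tau_s\ge1$, so this vertex is feasible and hence optimal. This proves (a).

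For (b), enter the counterparts of $u_m-1,\ u_{m-1}-u_m,\ \dots,\ u_1-u_2$ in this order, each replacing the initial function of its digit. Each is negative when it enters. The resulting sets are bases by Lemma 3.1 and by (3.2) and (3.3) with $\theta=0$. The last vertex is the one in (a). ∎

For example, when $m=1$ the problem before the final scaling is

$$
\begin{aligned}
\text{Minimize}\quad&2u+(g+2r)/10\\
\text{subject to}\quad&\varepsilon^2u\ge0,\quad g\ge0,\quad r\ge0,\quad g+r+4u\ge1,\quad\varepsilon^2(u-1)-\varepsilon g\ge0 .
\end{aligned}
$$

The forced run visits $(0,0,0)$, $(0,1,0)$, $(0,-\varepsilon,1+\varepsilon)$, $(1,0,-3)$ and $(1,0,0)$. The last constraint would lead directly from the first point to the last, but it is violated there by only $\varepsilon^2$.

Fearnley and Savani [9] showed that it is PSPACE-complete to find the solution computed by Dantzig's rule. With a tolerance, the output is hard to predict for all rules at once.

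**Theorem 4.2** *Fix a rational $\gamma>0$ and a language in PSPACE. From an input word, one can compute in polynomial time a linear program, a starting basis and two coordinates with the following property. The simplex method with tolerance $\gamma$ has exactly one run, and the two coordinates of its output agree if and only if the word is in the language.*

**Proof.** We first reduce to a machine that flips one bit at a time. A halting polynomial-space computation on a given word can be written as a flowchart of polynomial size, whose nodes test or assign one Boolean variable. Insert empty nodes so that there are no loops or cycles of length two. Add a token bit for each node, initially on only at the starting node. The instructions are as follows.

* Suppose that only the token of a non-halting node is on. If the node is an assignment not yet fulfilled, flip its variable. Otherwise, turn on the token of the appropriate successor.
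* Suppose that exactly the two tokens of an arc are on. Turn off the token of its tail.

This is a machine with state $\chi\in\{0,1\}^m$ and polynomially many instructions of the form "if the conjunction $C$ holds, flip bit $j$", where the conjunctions are mutually exclusive. It halts after fewer than $2^m$ flips, and we may take $\chi_1$ to hold the answer.

Now take a binary counter $u_1,\dots,u_m$ and further variables $v_1,\dots,v_m$. Represent $\chi_j=1$ by the function $v_j-u_1$, and $\chi_j=0$ by the function $v_j+u_1-1$. Give $v_j$ the cost $1$ and $u_i$ the cost $q_i=m2^i$. The new functions have multipliers $1$, and they change the multiplier of the first digit by at most $m$. The induction in Lemma 3.1 still applies, so every state of the machine and counter gives a basis.

At the vertex of this basis, $v_j\in\{0,1\}$, and $v_j=1$ exactly when $\chi_j=u_1$. If $v_j=0$, the other function of bit $j$ has value $-1$.

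Suppose that the instruction $(C,j)$ applies. If $v_j=0$, exchange the function of bit $j$, which flips $\chi_j$. If $v_j=1$, advance the counter by one step, which keeps $\chi$ and changes $v_j$ to $0$. The counter advances at most once per flip, so a counter step is available whenever one is needed.

Once $u_1$ is specified, $C$ is a conjunction in $v$. Combining it with the value of $v_j$ and, if $v_j=1$, with one of the $2m-1$ counter rules gives polynomially many rules for which this chain is Boolean. Apply Lemma 3.3 with $\varepsilon=1/8$, and multiply the functions (3.4) by $64\gamma$. They can be written down without running the machine, and the chain is $\gamma$-forced. At its last vertex, $v_1=u_1$ exactly when $\chi_1=1$. ∎

## 5 Concluding Remarks

We have shown that no selection rule can strengthen the finite termination theorem of Hayashi and Wu to an iteration bound polynomial in $n$ and $1/\gamma$ that holds for all normalized problems and initial sets. The obstacle is that a single threshold decides both when the algorithm stops and which constraints it may add. By Theorem 4.1, admitting slightly violated constraints can save an exponential number of steps.

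We have not determined the best exponent in Theorem 3.2, nor whether such a bound holds for polynomial data of degree polynomial in $n$. Its proof separates admissible from inadmissible constraints by a very small margin. It is open whether $\gamma^{-\Omega(n)}$ iterations can still be necessary for every rule if the algorithm stops at violation $\gamma$ but may add any constraint violated by more than $\gamma/2$. Our results give no lower bound for the simplex method with $\gamma=0$.
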